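# Degenerate simplices are only subexponentially bad for simplex methods with well-chosen leaving variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear optimization instance in standard form with $d$ nonbasic variables. We show that ties in the ratio test can be broken so that, under every entering rule, the simplex method makes at most $\exp(O(\sqrt d))$ degenerate iterations at a vertex which is optimal or geometrically simple. The bound depends neither on the number of constraints nor on the entries. The leaving rule solves auxiliary linear optimization problems and takes polynomial time per iteration. At a vertex lying on at most $\delta\le d$ more facets than the dimension of the feasible region, the bound becomes $\exp(O(\sqrt d+\delta\log(2d/\delta)))$. Conversely, on suitable instances, tailored entering rules force every leaving rule to make $\exp(\Omega(d^{1/3}+\delta\log(2d/\delta)))$ degenerate iterations. This determines the best guarantee a leaving rule can offer, up to a constant factor in the exponent, for $\sqrt d\le\delta\le d$.

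**Keywords:** Linear optimization, simplex methods, degeneracy, stalling, leaving rules

## 1 Introduction

The simplex method can be slow because it visits many vertices, as on the Klee–Minty cube [10], or because it visits many bases of a single vertex. Kitahara and Mizuno [9] bounded the number of vertices visited by Dantzig's rule. Mizuno, Sukegawa, and Deza [12] showed that the second phenomenon, called stalling, occurs even over a simplex or a single point. On their instances with $d$ nonbasic variables, Dantzig's rule with minimum index tie-breaking makes $2^{d-1}+1$ and $2^d-1$ iterations, respectively.

The classical remedies for degeneracy, the perturbation and lexicographic rules [3, 5], act on the leaving variable only. They can therefore be combined with any entering rule, but all they guarantee is that no basis is repeated. In this note, we ask how much more a leaving rule can guarantee.

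The answer is governed by the geometry of the vertex, and not by the number of tight constraints. A suitable leaving rule limits every entering rule to $\exp(O(\sqrt d))$ iterations over a simplex or a point, for every description and every starting basis. The same bound holds at an optimal vertex of an arbitrary instance. The bound cannot be made polynomial, and no perturbation fixed in advance achieves it. At a non-optimal vertex with many excess facets, every leaving rule can be forced to stall for $2^{\Omega(d)}$ iterations.

The closest earlier bounds rely on control of the entering variable. Cunningham [4] prevents stalling on networks with particular entering rules. For general instances, Kukharenko and Sanità [11] leave a non-optimal vertex after at most $d-1$ degenerate iterations by choosing both variables. Black, Kafer, and Sanità [1] also control the edge that is followed, starting from suitable bases. Sanità [13, Lemma 5] reaches an optimal basis from an optimal vertex in at most $d$ iterations, again choosing both variables. Like these general results, ours use information that is as hard to obtain as solving a linear optimization problem. They describe what pivoting can achieve and do not give a faster algorithm.

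We borrow three ideas. Keeping in the basis the variables that are tight at a known dual feasible point goes back at least to Fukuda and Terlaky [6]. The update of a certificate in Proposition 3.3 is that of [11]. Our recursion, which either discards constraints or lowers the dimension, is in the spirit of Kalai and Kleitman [7]. See Terlaky and Zhang [14] for a survey of pivoting rules.

## 2 Bounds on stalling and two degenerate linear optimization instances

Let $A$ be an $m\times n$ matrix of rank $m$ with columns $a_j$, let $d=n-m\ge1$, and consider

$$
\begin{array}{ll}
\text{maximize} & c^Tx\\
\text{subject to} & Ax=b,\quad x\ge 0.
\end{array}\tag{LO}
$$

An *entering rule* selects a nonbasic variable with positive reduced cost. A *leaving rule* then selects a variable attaining the minimum in the ratio test. Both rules may depend on the instance and on all previous iterations. A *stall* is a sequence of consecutive degenerate iterations.

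The *excess* $\delta(v)$ of a vertex $v$ is the number of facets of the feasible region containing $v$, minus the dimension of that region. It does not depend on the description of the region. A vertex is geometrically simple if its excess is $0$, as are all vertices of a simplex.

Let $P(k,r)$ be the number of integer partitions, including the empty one, with sum at most $k$ and parts at most $r$. Set

$$
P(d)=P(d,d),\qquad N(d,\delta)=\sum_{i=0}^{\delta}\binom{d+\delta}{i}.
$$

We have $N(d,0)=1$, and $N(d,\delta)\le(e(d+\delta)/\delta)^\delta$ for $\delta\ge1$. For $t>0$, the usual generating function estimate gives $P(d)\le e^{td}\prod_{i\ge1}(1-e^{-ti})^{-1}\le e^{td+\pi^2/(6t)}$. Hence

$$
P(d)\le e^{\pi\sqrt{2d/3}} .
$$

**Theorem 2.1.** *Start the simplex method at any basis of a vertex $v$ of (LO). In each case below, there is a leaving rule with the stated guarantee. For rational data, it takes polynomial time per iteration.*

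*(i) If $v$ is optimal then, under every entering rule, an optimal basis is reached in fewer than $P(d)$ iterations.*

*(ii) If $\delta(v)\le\delta$ then, under every entering rule, the stall at $v$ has fewer than $(d+1)N(d,\delta)P(d)$ iterations. In particular, if the feasible region is a simplex of any dimension, (LO) is solved in at most $(d+1)^2P(d)$ iterations.*

*(iii) If the entering variable is always the one of minimum index, as in Bland's rule [2], then the stall at $v$ has fewer than $nP(d)$ iterations, whatever the excess of $v$.*

Our two lower bound instances have $b=0$. We specify each variable $x_j$, that is, its column and its cost, by the affine function $s_j(y)=a_j^Ty-c_j$.

The first instance has $m\ge2$ rows. With $y\in\mathbb R^m$ and $\ell_r=2^{r+1}-2$, its variables are

$$
\begin{array}{ll}
s_{i,r}=y_i-\ell_r & \text{for } 1\le i\le m,\ \ 0\le r\le m-1,\\[2pt]
t_{ij,r}=y_i+y_j-2\ell_r-1\quad & \text{for } 1\le i<j\le m,\ \ 0\le r\le m-2 .
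\end{array}\tag{M}
$$

The second instance has parameters $h\ge1$ and $\rho\ge2$, and has $2h$ rows. Write $y=(y^1,\dots,y^h)$ with $y^k\in\mathbb R^2$, and set $y^{h+1}=0$ and $\varphi_k=(2\rho)^k$. For $k=1,\dots,h$, the variables of *level* $k$ are

$$
\begin{array}{ll}
f_k(l,\theta)=\theta\, y^k_l-\varphi_k & \text{for } l\in\{1,2\},\ \ \theta\in\{\pm1\},\\[2pt]
g_k(\sigma,\tau,r)=\sigma\cdot y^k-\tau\cdot y^{k+1}-3r\varphi_k\quad & \text{for } \sigma,\tau\in\{\pm1\}^2,\ \ 0\le r\le\rho .
\end{array}\tag{F}
$$

An instance *forces* a stall of length $T$ if there are a starting basis and an entering rule for which every sequence of choices of leaving variables gives at least $T$ consecutive degenerate iterations.

**Theorem 2.2.**

*(i) The instance (M) has $d\le m^3$, its feasible region is a point, and it forces a stall of length $3(2^m-m-1)$. The same bounds hold for a variant whose feasible region is a $d$-dimensional simplex.*

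*(ii) The instance (F) has $d\le26h\rho$ and forces a stall of length $2\rho^h$ at a vertex of excess at most $2h$.*

*(iii) There is a $\{0,1,2\}$-valued instance with $O(h)$ variables and a bounded feasible region which forces a stall of length $2^{h+1}$.*

Let $T(d,\delta)$ be the smallest bound on the length of a stall that a leaving rule can guarantee, under every entering rule, at all vertices of excess at most $\delta$ of all instances with at most $d$ nonbasic variables. We read $\delta\log(2d/\delta)$ as $0$ when $\delta=0$.

**Corollary 2.3.** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $d$ and all $0\le\delta\le d$,*

$$
c_1\Big(d^{1/3}+\delta\log\frac{2d}{\delta}\Big)\ \le\ \log T(d,\delta)\ \le\ c_2\Big(d^{1/2}+\delta\log\frac{2d}{\delta}\Big).
$$

*In particular, $\log T(d,\delta)=\Theta(\delta\log(2d/\delta))$ for $\sqrt d\le\delta\le d$.*

For simple vertices and for optimal vertices, we do not close the gap between the exponents $1/3$ and $1/2$.

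## 3 Proof of Theorem 2.1

Fix a vertex $v$ and let $Z=\{j:v_j=0\}$. The variables outside $Z$ are basic throughout a stall at $v$. We therefore identify a basis with the set $B\subseteq Z$ of its remaining variables, so that $|Z\setminus B|=d$.

Consider the functions $s_j(y)=a_j^Ty-c_j$ on the affine space

$$
Y=\{y: s_j(y)=0\text{ for all }j\notin Z\}.
$$

The functions $s_i$ with $i\in B$ are affine coordinates on $Y$. Let $y_B$ be the point at which they all vanish. For $j\in Z\setminus B$, let $\bar c_j$ be the reduced cost of $x_j$, and let $\lambda_{ij}$ be the coefficient of $a_i$ in the expansion of $a_j$ in the basic columns. Then

$$
s_j=-\bar c_j+\sum_{i\in B}\lambda_{ij}\,s_i\qquad\text{on }Y. \tag{1}
$$

This expansion is unique, and it describes an iteration completely:

> The variable $j$ may enter if and only if the constant term $s_j(y_B)$ is negative.
>
> The iteration is degenerate if and only if $\lambda_{ij}>0$ for some $i\in B$. In that case, the variables that may leave are exactly those $i\in B$ with $\lambda_{ij}>0$.

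By complementary slackness, $v$ is optimal if and only if some $y\in Y$ satisfies $s_j(y)\ge0$ for all $j\in Z$.

We first outline the rule on the single point instance of [12]. Its slack variables correspond to the functions $y_k$, and its other variables to the functions $y_k+2\sum_{i>k}y_i-1$, for $k=1,\dots,d$. All these functions are nonnegative at $y^*=(0,\dots,0,1)$, and those of the first $d-1$ slack variables vanish there. Evaluating (1) at $y^*$ shows that these $d-1$ variables never have to leave. If they are kept, then $y_B$ moves up the last coordinate axis, and at most $d$ iterations are made.

In general, no variable that is tight at $y^*$ need be basic, and the entering rule may avoid all such variables. However, there are many of them, so an entering rule that avoids them is confined to a much smaller instance. To make this precise, call a pair $(S,R)$ *admissible* at $B$ if $R\subseteq B\subseteq S\subseteq Z$ and the polyhedron

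$$
D(S,R)=\{y\in Y:\ s_j(y)\ge0\text{ for }j\in S,\ \ s_i(y)=0\text{ for }i\in R\}
$$

is nonempty.

**Proposition 3.1.** *Let $(S,R)$ be admissible at $B$, with $k=|S\setminus B|$ and $r=|B\setminus R|$. There is a leaving rule $\Lambda(S,R)$ such that, starting from $B$ and for as long as the entering variables belong to $S$:*

*(i) every iteration is degenerate, and no variable of $R$ leaves;*

*(ii) at most $P(k,r)-1$ iterations are made.*

*Proof.* We use induction on $k+r$. If $r=0$, then $D(S,R)=\{y_B\}$, so no variable of $S$ may enter.

Let $r\ge1$. The polyhedron $D(S,R)$ contains no line, since the coordinates $s_i$, $i\in B$, are nonnegative on it. It thus has a vertex $y^*$. The equations indexed by $R$ define an affine space of dimension $r$. Hence there is a set $Q\subseteq S\setminus R$ of $r$ variables with $s_j(y^*)=0$ for $j\in Q$.

If $Q$ contains some $i\in B$, then $(S,R\cup\{i\})$ is admissible, and we follow $\Lambda(S,R\cup\{i\})$. This suffices because $P(k,r-1)\le P(k,r)$.

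Otherwise $Q\subseteq S\setminus B$. Then $r\le k$, and $(S\setminus Q,R)$ is admissible. We follow $\Lambda(S\setminus Q,R)$ until some $j\in Q$ is chosen to enter, which allows at most $P(k-r,r)-1$ iterations. Let $B'$ be the basis at that time, so that $R\subseteq B'\subseteq S$. Evaluating (1) at $y^*$ gives

$$
\sum_{i\in B'\setminus R}\lambda_{ij}\,s_i(y^*)=\bar c_j>0 .
$$

Since $s_i(y^*)\ge0$ for all $i\in B'$, some $i\in B'\setminus R$ has $\lambda_{ij}>0$. We let this variable leave. The point $y^*$ shows that $(S,R\cup\{j\})$ is admissible at the new basis, with parameters $k$ and $r-1$. From then on we follow $\Lambda(S,R\cup\{j\})$.

The total number of iterations is at most

$$
\big(P(k-r,r)-1\big)+1+\big(P(k,r-1)-1\big)=P(k,r)-1 .
$$

The equality follows by distinguishing the partitions that have a part equal to $r$ from those that do not. $\square$

The rule keeps a stack of at most $k+r$ nested calls, and opening a call requires one vertex of a polyhedron $D(S,R)$. Each iteration therefore takes polynomial time. Note also that $P(k,r)\le P(d)$, since $k\le d$.

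If $v$ is optimal, then $(Z,\emptyset)$ is admissible. Thus, Proposition 3.1 implies the first item of Theorem 2.1.

The second item requires the primal picture. Let $W\subseteq\mathbb R^Z$ be the projection of $\ker A$ onto the coordinates in $Z$. This projection is injective, so the objective defines a linear function $c(z)$ on $W$. For every basis $B$, a vector of $W$ is determined by its coordinates in $Z\setminus B$. The *direction* of a nonbasic variable $j$ is the vector $z^j\in W$ whose only nonzero nonbasic coordinate is $z^j_j=1$. It satisfies $z^j_i=-\lambda_{ij}$ for $i\in B$, and $c(z^j)=\bar c_j$.

The cone $K=\{z\in W:z\ge0\}$ is isomorphic to the cone of feasible directions at $v$, so it has $\dim K+\delta(v)$ facets. We use the following standard consequence of Farkas' lemma.

> $(*)$ Let $W'$ be a subspace of $\mathbb R^Z$ and let $I\subseteq Z$. Let $U$ be the set of $j\in I$ such that $z_j$ vanishes on the whole cone $\{z\in W':z_I\ge0\}$. Then there are numbers $u_j>0$, $j\in U$, with $\sum_{j\in U}u_jz_j=0$ for all $z\in W'$.

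Partition $Z$ into three sets. The set $E$ consists of the variables that vanish on $K$. The set $G$ contains exactly one defining variable for each facet of $K$. The set $H$ consists of the remaining, redundant, variables.

By $(*)$, a vector $z\in W$ with $z_E\ge0$ has $z_E=0$, and so lies in the linear span of $K$. Consequently,

$$
K=\{z\in W:\ z_{E\cup G}\ge0\}. \tag{2}
$$

The direction of a degenerate iteration does not belong to $K$. By (2), it has a negative coordinate in $E\cup G$, so a variable of $H$ never has to leave.

**Proposition 3.2.** *Let $\delta(v)\le\delta$. From any basis of $v$, there is a leaving rule which never selects a variable of $H$, and which makes fewer than $N(d,\delta)P(d)$ degenerate iterations before the stall ends or a variable of $H$ is chosen to enter.*

*Proof.* The set $J=H\setminus B$ does not change during the iterations considered. Apply $(*)$ with $W'=\{z\in W:z_J=0\}$ and $I=E\cup G$. By (2), the cone in $(*)$ is the face $K'=K\cap W'$ of $K$. We obtain a set $U$ with $E\subseteq U\subseteq E\cup G$, and positive numbers $u_j$, such that

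$$
\sum_{j\in U}u_jz_j=0\qquad\text{for all }z\in W'. \tag{3}
$$

Let $L=G\setminus U$. Every nonbasic variable belongs to $U$, $L$, or $J$.

*The set $B\cap L$ is small.* The face $K'$ lies in at least $\dim K-\dim K'$ facets of $K$, and the variables of $G$ defining these facets belong to $U$. Hence $|L|\le\dim K'+\delta$. A vector of $K'$ is determined by its nonbasic coordinates, and only those in $L\setminus B$ can be nonzero. Hence $\dim K'\le|L\setminus B|$. It follows that $|B\cap L|\le\delta$ and $|L|\le d+\delta$, so $B\cap L$ takes at most $N(d,\delta)$ values.

*Entering variables in $U$.* Let $y(t)\in Y$ be the point with coordinates $s_i=tu_i$ for $i\in B\cap U$ and $s_i=0$ for $i\in B\setminus U$. For $j\in U\setminus B$, we have $z^j\in W'$, and (3) gives $u_j=\sum_{i\in B\cap U}\lambda_{ij}u_i$. By (1),

$$
s_j(y(t))=-\bar c_j+tu_j ,
$$

which is nonnegative for large $t$. Thus $(B\cup U,\ B\setminus U)$ is admissible. We follow the corresponding rule of Proposition 3.1, restarting it after each iteration in which a variable of $L$ enters. Variables of $U$ then enter at most $P(d)-1$ times in a row. During these iterations only variables of $U$ leave, so $B\cap L$ does not change.

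*Entering variables in $L$.* Let $j\in L$ enter in a degenerate iteration. If $z^j_U\ne0$, then (3) shows that $z^j_i<0$ for some $i\in U$. We let $i$ leave, and $|B\cap L|$ increases by one.

If $z^j_U=0$, then (2) shows that $z^j$ has a negative coordinate in $L$. In this case we use the lexicographic rule on $B\cap L$, as follows. We maintain a vector $p$ indexed by $L$ and supported on $B\cap L$. At the start, and whenever $|B\cap L|$ increases, its entries on $B\cap L$ are set to $\varepsilon,\varepsilon^2,\dots$, for a sufficiently small symbolic $\varepsilon>0$. The leaving variable is the one attaining

$$
\alpha=\min\{p_i/\lambda_{ij}:\ i\in B\cap L,\ \lambda_{ij}>0\},
$$

and $p$ is replaced by $p+\alpha z^j_L$. The entries of $p$ on $B\cap L$ remain linearly independent polynomials in $\varepsilon$. Therefore they remain positive, and $\alpha>0$.

*The set $B\cap L$ never returns to a value it has left.* Its size never decreases. A return would therefore take place while its size is constant, and so without $p$ being reset. Let $w$ be the sum of the vectors $\alpha z^j$ used in between. Then $w\in W$, $w_{U\cup J}=0$, and $c(w)>0$. Moreover, $w_L$ is the difference of two vectors supported on the current set $B\cap L$. Hence $w$ vanishes on all nonbasic variables. This gives $w=0$, a contradiction.

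Variables of $L$ thus enter in at most $N(d,\delta)-1$ degenerate iterations. The total is at most

$$
N(d,\delta)\big(P(d)-1\big)+N(d,\delta)-1=N(d,\delta)P(d)-1 .\qquad\square
$$

When a variable of $H$ enters in a degenerate iteration, we let a variable of $E\cup G$ leave, and apply Proposition 3.2 again. Each such iteration decreases $|H\setminus B|$, so there are at most $d$ of them. The stall therefore has fewer than $(d+1)N(d,\delta)P(d)$ iterations. The sets $E$, $G$, and $U$ can be computed in polynomial time by linear optimization. Finally, a feasible region which is a simplex has at most $d+1$ vertices, and the simplex method never returns to a vertex it has left. This proves the second item of Theorem 2.1.

For the third item, the first item allows us to assume that $v$ is not optimal. Write $Z_q=\{j\in Z:j\le q\}$. For a basis $B$, let $q(B)$ be the smallest $q$ such that the system

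$$
s_j(y)\ge0\qquad\text{for } j\in B\cup Z_q
$$

has no solution in $Y$. This index exists because $v$ is not optimal. It belongs to $Z\setminus B$ because $y_B$ solves the system for $q=0$. As $q(B)$ takes at most $n$ values, Proposition 3.3 implies the third item of Theorem 2.1.

**Proposition 3.3.** *Suppose that $v$ is not optimal and that the entering variable always has minimum index. From any basis $B$, there is a leaving rule under which, within $P(d)$ iterations, either an iteration is not degenerate or a basis $B''$ with $q(B'')<q(B)$ is reached.*

*Proof.* Let $q=q(B)$ and $S=B\cup Z_{q-1}$. The polyhedron $D(S,\emptyset)$ is nonempty, and $s_q$ is negative on it. Let $y^*$ maximize $s_q$ over it. By duality, there are numbers $u_j\ge0$ with $u_q=1$ such that

$$
\sum_{j\in B\cup Z_q}u_js_j=s_q(y^*)<0\qquad\text{on }Y, \tag{4}
$$

and $u_js_j(y^*)=0$ for $j\in S$. Let $R=\{i\in B:u_i>0\}$. The point $y^*$ shows that $(S,R)$ is admissible, and we follow $\Lambda(S,R)$.

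At any basis $B'\supseteq R$, evaluating (4) at $y_{B'}$ shows that some variable of $Z_q$ may enter. The entering variable therefore belongs to $Z_q\subseteq S\cup\{q\}$. By Proposition 3.1, the variable $q$ is chosen after at most $P(d)-1$ iterations, at a basis $B'$ with $R\subseteq B'\subseteq S$.

Suppose that this iteration is degenerate. Among the variables $i\in B'$ with $\lambda_{iq}>0$, let one minimizing $\alpha=u_i/\lambda_{iq}$ leave, and let $B''$ be the new basis. Add to (4) the identity

$$
\alpha\Big(s_q-\sum_{i\in B'}\lambda_{iq}s_i\Big)=-\alpha\bar c_q\le0 .
$$

The result is a nonnegative combination of the functions $s_j$, $j\in B'\cup Z_q$, which equals a negative constant. The leaving variable has coefficient $0$ in it, so only variables of $B''\cup Z_{q-1}$ occur. Hence $q(B'')<q$. $\square$

**Remark 3.4.** Theorem 2.1 cannot be obtained from a perturbation of $b$ that is fixed at the start, even one chosen with full knowledge of the instance.

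To see this, take the standard form of the Klee–Minty cube of Kitahara and Mizuno [8], which is recalled in [12]. It has $m$ rows, $2m$ nonzero nonnegative columns, and a right-hand side $\beta>0$. It is nondegenerate and has an improving path of length $2^m-1$ from the slack basis. Replace the right-hand side by $0$, add $m$ columns $\beta+\eta e_i$ of cost $-1$, where $e_i$ is the $i$-th unit vector, and start from the basis they form. The feasible region is a point, and $d=2m$.

Every nonzero perturbation that keeps the starting basis feasible is a positive multiple of a vector within distance $\eta$ of $\beta$. The entering rule can first optimize over the slack variables and the new variables, which leads to the slack basis. For small $\eta>0$, it can then follow the whole Klee–Minty path.

## 4 Proof of Theorem 2.2 and Corollary 2.3

We identify each variable with its function $s_j$. Every identity used for an iteration below is an instance of (1). Its negative constant term shows that the variable may enter, and its positive coefficients show which variables may leave.

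We begin with (M). Suppose that the basis consists of one variable $s_{i,r_i}$ for each row $i$, and call $r_i$ the *rank* of row $i$. Let rows $i$ and $j$ have the same rank $r\le m-2$. The first entering variable is

$$
t_{ij,r}=-1+s_{i,r}+s_{j,r}.
$$

By symmetry, we may assume that $s_{j,r}$ leaves. Since $\ell_{r+1}=2\ell_r+2$, the next two entering variables can be

$$
s_{i,r+1}=-(\ell_r+2)+s_{i,r},\qquad\qquad s_{j,0}=-1+t_{ij,r}-s_{i,r+1}.
$$

They force $s_{i,r}$ and then $t_{ij,r}$ to leave. These three iterations form a *merge*. A merge replaces the ranks $r,r$ by $r+1,0$, and the leaving rule only decides which row receives which rank.

**Proposition 4.1.** *Starting with all ranks equal to $0$, the entering rule can perform $2^m-m-1$ merges, whatever the leaving variables.*

*Proof.* The quantity $\Phi=\sum_i2^{r_i}$ starts at $m$, and each merge increases it by exactly one. If $\Phi<2^m-1$, the $m$ ranks cannot be distinct. A repeated rank $r$ satisfies $2^{r+1}\le\Phi<2^m$. Hence $r\le m-2$, and a further merge is possible. $\square$

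The instance (M) has $n=m^2+m(m-1)^2/2\le m^3$ columns. They are nonzero and nonnegative, so the feasible region is $\{0\}$.

For the variant, replace $Ax=0$ by $Ax-w=0$ and $x_0+\sum_jx_j=1$, with new variables $w\ge0$ and $x_0\ge0$ of cost $0$. The constraints $w\ge0$ are redundant, so the feasible region is a simplex of dimension $d=n$. The same iterations can be made with $x_0$ basic and $w$ nonbasic. This proves the first item of Theorem 2.2.

The second item deals with (F). Level $k$ is *settled* if its basic variables are exactly

$$
g=g_k(\sigma,\tau,r)\qquad\text{and}\qquad f=f_k(l,-\sigma_l)
$$

for some $\sigma,\tau,r$, and $l$. We call $\sigma$ its *current sign*, $\tau$ its *link*, and $r$ its *counter*. Its *next sign* $\hat\sigma$ is obtained by negating the $l$-th entry of $\sigma$. Thus

$$
\hat\sigma\cdot y^k=\sigma\cdot y^k+2f+2\varphi_k. \tag{5}
$$

A level $k<h$ is *behind* if its link is the current sign of level $k+1$, and *ahead* if its link is the next sign of level $k+1$. A basis is *regular* if all levels are settled and each level $k<h$ is behind or ahead. Regular bases have the following property.

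> $(**)$ If $\tau$ is the link of level $k$, then $\tau\cdot y^{k+1}$ is a nonnegative constant plus a nonnegative combination of basic variables of levels above $k$.

This is trivial for $k=h$. If it holds for level $k$, then $\sigma\cdot y^k=g+\tau\cdot y^{k+1}+3r\varphi_k$ and (5) show that it holds for level $k-1$.

We use two operations at regular bases.

*Flipping level $k$.* This requires $r<\rho$ and, if $k>1$, that level $k-1$ be ahead. By (5), we can enter

$$
g'=g_k(\hat\sigma,\tau,r+1)=-\varphi_k+g+2f .
$$

Either $f$ or $g$ leaves. If $f$ leaves, we enter

$$
f_k(l,-\hat\sigma_l)=-f-2\varphi_k=-\tfrac52\varphi_k+\tfrac12g-\tfrac12g',
$$

and $g$ must leave. If $g$ leaves, we enter

$$
f_k(3-l,-\hat\sigma_{3-l})=-3(r+1)\varphi_k+f-g'-\tau\cdot y^{k+1}.
$$

By $(**)$, the constant term of this expansion is negative and $f$ has the only positive coefficient, so $f$ must leave.

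In both cases, level $k$ is settled again after two iterations. It has current sign $\hat\sigma$, the same link, and counter $r+1$. Level $k-1$, if it exists, is now behind. The basis is regular.

*Resetting level $k$.* This requires that $k<h$ and that level $k$ be behind. Let $\hat\tau$ be the next sign of level $k+1$, and let $f^+$ be the basic variable of that level of the form $f_{k+1}(\cdot,\cdot)$. By (5) for level $k+1$,

$$
g_k(\sigma,\hat\tau,0)=-(2\varphi_{k+1}-3r\varphi_k)+g-2f^+ .
$$

Since $2\varphi_{k+1}=4\rho\varphi_k>3r\varphi_k$, this variable may enter, and $g$ must leave. Level $k$ keeps its current and next signs. It is now ahead, with counter $0$. The basis is regular.

**Proposition 4.2.** *Consider a regular basis in which level $k$ has counter $0$ and all lower levels are behind. Whatever the leaving variables, the entering rule can perform a sequence of flips and resets such that:*

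*(i) level $1$ is flipped $\rho^k$ times;*

*(ii) the link of level $k$ and the basic variables of the levels above $k$ do not change;*

*(iii) the final basis is regular, and all levels below $k$ are behind.*

*Proof.* For $k=1$, flip level $1$ exactly $\rho$ times. For $k>1$, repeat the following three steps $\rho$ times.

1. Reset level $k-1$. It is then ahead, with counter $0$, and the levels below it are still behind.
2. Apply the induction hypothesis to level $k-1$. By (ii), this level remains ahead.
3. Flip level $k$. All lower levels are then behind again.

Each repetition increases the counter of level $k$ by one and flips level $1$ exactly $\rho^{k-1}$ times. $\square$

We start from the variables $g_k((1,1),(1,1),0)$ and $f_k(2,-1)$, for $k=1,\dots,h$. Their columns form a block triangular matrix with nonsingular diagonal blocks, so they form a basis. This basis satisfies the assumptions of Proposition 4.2 with $k=h$, which gives a stall of length at least $2\rho^h$.

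The instance has $h(16\rho+20)\le26h\rho$ variables. In the notation of Section 3, we have $|G|\le|Z|-|E|$ and $\dim K\ge d-|E|$. The excess of the vertex $0$ is therefore at most $|Z|-d=2h$. This proves the second item of Theorem 2.2.

For the third item, take $\rho=2$. The matrix of (F) then has $O(h)$ nonzero entries, all equal to $\pm1$. Each cost at level $k$ is $4^k$ times one of $0,1,3,6$. By Horner's scheme, the linear forms $(Ax)_i$ and $c^Tx$ can be computed from the forms $-x_j$ in $O(h)$ steps of the type

$$
\psi=-\psi'-\psi'',
$$

where $\psi'$ is an earlier form and $\psi''$ is an earlier form or $0$. Introduce a nonnegative variable $w_0$, and a nonnegative variable $w_\psi$ for each initial form and each step. Impose

$$
2w_0=1,\qquad x_j+w_{-x_j}+w_0=1,\qquad w_\psi+w_{\psi'}+w_{\psi''}+w_0=2 .
$$

These equations say that $w_\psi=\frac12+\psi(x)$. Replace each equation $(Ax)_i=0$ by $w_{(Ax)_i}+w_0=1$, and maximize $w_{c^Tx}$.

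All entries are now in $\{0,1,2\}$, and the feasible region is bounded because $x_j\le\frac12$. At the vertex $x=0$, every new variable equals $\frac12$, so it remains basic throughout a stall. The space $W$ and the function $c(z)$ are those of (F). The degenerate iterations are therefore the same, which proves the third item of Theorem 2.2.

*Proof of Corollary 2.3.* The upper bound follows from the second item of Theorem 2.1 and the estimates on $N(d,\delta)$ and $P(d)$.

The instance (M) with $m=\lfloor d^{1/3}\rfloor$ gives $\log T(d,\delta)=\Omega(d^{1/3})$. This suffices for $\delta\le1$. For $\delta\ge2$ and $d\ge52$, take (F) with

$$
h=\min\{\lfloor\delta/2\rfloor,\lfloor d/52\rfloor\},\qquad\rho=\lfloor d/(26h)\rfloor .
$$

Then $\rho\ge2$, $2h\le\delta$, and $26h\rho\le d$. Moreover, $h\ge\delta/104$ and $2d/\delta\le52\rho\le\rho^7$. Hence

$$
\log T(d,\delta)\ge h\log\rho=\Omega\big(\delta\log(2d/\delta)\big).
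$$

Averaging the two lower bounds completes the proof. $\square$
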